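# Certifying a sampling pattern for rank-$r$ matrix completion takes $r^2d$ entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which guarantees for matrix completion can be verified from the sampling pattern. A random pattern with $m$ entries determines every bounded $d\times d$ matrix of rank $r$ to error about $\sqrt{rd/m}$. The spectral certificate of Foucart, Needell, Pathak, Plan and Wootters gives only $r\sqrt{d/m}$. For sparse patterns, we prove that neither sum-of-squares proofs nor polynomials of degree $d^{\Omega(1)}$ improve on this by more than a constant factor. The same holds for all polynomial-time algorithms when $r$ and $m/d$ are fixed, under the random CSP hypothesis. The proof constructs $d^{\Omega(1)}$-wise independent patterns with $\Theta(r^2d)$ entries on which a dense $\{0,\pm1\}$ matrix of rank $r$ vanishes. For ranks up to $\sqrt d$, we show that certifying stable recovery from polynomially fewer than $r^2d$ entries would solve an estimation problem that low-degree polynomials provably cannot.

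## 1 Introduction

In *matrix completion* one observes a low-rank matrix on a set $\Omega\subseteq[d]\times[d]$ and estimates the remaining entries. Most guarantees hold with high probability over a random $\Omega$. A user, however, holds one particular pattern, and would like to check that the guarantee applies to it.

**Question 1.** Given $\Omega$, how small a recovery error can be guaranteed by an efficient computation on $\Omega$?

### 1.1 Background and motivation

Foucart, Needell, Pathak, Plan and Wootters [11] bound the error of a debiased projection in terms of
$$\lambda=\|W^{(1/2)}-W^{(-1/2)}\circ\mathbf 1_\Omega\|,$$
where $W$ is a rank-one weight matrix. They stress that $\lambda$ is easy to compute, whereas the restricted eigenvalue condition of [22] has no known efficient test. They also ask how to certify that a weighting allows recovery, and how the error should depend on $\lambda$.

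For a typical pattern with $m$ entries and uniform weights, their bound for rank-$r$ matrices with entries in $[-1,1]$ is $r\sqrt{d/m}$ up to a logarithm, even without noise. It says nothing until $m$ exceeds $r^2d$, although $O(rd)$ random entries already give small error.

**Question 2.** Can an efficient test certify typical patterns with far fewer than $r^2d$ entries? More generally, can it certify an error far below $r\sqrt{d/m}$?

### 1.2 Our results

We answer Question 2 in the negative, in the following senses.

- **Sparse patterns.** When $r^2m\le d^{6/5-\alpha}$ for a fixed $\alpha>0$, we prove unconditional lower bounds of order $\min\{1,r\sqrt{d/m}\}$ against sum-of-squares proofs and low-degree polynomials. They apply to guarantees for any recovery algorithm and any noise level. For fixed $r$ and $m/d$ we also give a reduction from refuting random constraint satisfaction problems (CSPs).
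- **Large ranks.** For ranks up to $\sqrt d$, we convert any certificate of stable recovery into an estimator for a latent-vector model. We prove that low-degree estimators need about $r^2d$ entries in that model.

It also follows, with no computational assumption, that the factor $r\lambda$ in the bound of [11] cannot be improved in general.

### 1.3 Organization

Section 2 defines the problem, Section 3 summarizes the theorems, and Section 4 discusses earlier work. Sections 5 and 6 contain general upper and lower bounds. Sections 7 and 8 treat sparse patterns and large ranks.

## 2 Set-up and Preliminaries

### 2.1 Notation

We write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the operator, Frobenius and entrywise maximum norms, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. Put $X_\Omega=\mathbf 1_\Omega\circ X$ and
$$\mathcal M_r=\{X\in\mathbb R^{d\times d}:\operatorname{rank}X\le r,\ \|X\|_\infty\le1\}.$$
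The notation $\Omega\sim p$ means that each entry is included independently with probability $p$. Throughout, $m=pd^2$ and $D=m/d\ge1$. For $W=pJ$ we have $\lambda=\|\mathbf 1_\Omega-pJ\|/\sqrt p$. Constants $c,C$ are absolute unless stated otherwise.

### 2.2 Formal set-up

Define
$$\operatorname{err}_r(\Omega)=\max\{\|X\|_F/d:\ X\in\mathcal M_r,\ X_\Omega=0\}.$$
If $X$ attains the maximum, then $X$ and $-X$ produce identically distributed observations under any additive noise. No algorithm can therefore guarantee an error $\|\hat M-M\|_F/d$ below $\operatorname{err}_r(\Omega)$ on $\mathcal M_r$. Conversely, without noise, any interpolant in $\mathcal M_r$ has error at most $2\operatorname{err}_{2r}(\Omega)$.

> **Problem: Pattern Certification**
>
> **Parameters:** $d$, $m$, $r$ and $\varepsilon$.
>
> **Goal:** Design an algorithm, possibly randomized, that
> - never accepts a pattern with $\operatorname{err}_r(\Omega)\ge\varepsilon$, and
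> - accepts $\Omega\sim p$ with probability at least $1/2$.

Matrices in $\mathcal M_r$ have max-norm at most $\sqrt r$ (see [11, Section 2.1]). Hence $\operatorname{err}_r(\Omega)\ge\varepsilon$ exactly when there are $u_i,v_j\in\mathbb R^r$ such that $X_{ij}=\langle u_i,v_j\rangle$ satisfies
$$X_\Omega=0,\quad 1-X_{ij}^2\ge0,\quad r-\|u_i\|^2\ge0,\quad 1-\|v_j\|^2\ge0,\quad \|X\|_F^2-\varepsilon^2d^2\ge0.\tag{1}$$
A *sum-of-squares refutation of degree $K$* is a polynomial identity in the coordinates of the $u_i$ and $v_j$ of the form
$$-1=\sum_{(i,j)\in\Omega}X_{ij}f_{ij}+\sum_\ell g_\ell f_\ell^2.\tag{2}$$
Here each $g_\ell$ is a product, possibly empty, of left sides of inequalities in (1), and every summand has degree at most $K$.

We call $\Omega$ *$(\tau,\varepsilon)$-stable* if
$$\|X\|_F^2/d^2\le\tau\|X_\Omega\|_F^2/m+\varepsilon^2\qquad\text{for all }X\in\mathcal M_r.\tag{3}$$
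This is a restricted eigenvalue condition. It implies $\operatorname{err}_r(\Omega)\le\varepsilon$.

### 2.3 Useful theorems

Besides standard concentration inequalities, we use three results.

**Theorem 3** (Le, Levina and Vershynin [20]). Obtain $\Omega'$ from $\Omega\sim p$ by emptying all rows and columns with more than $4D$ entries. With probability $1-o(1)$, $\|\mathbf 1_{\Omega'}-pJ\|\le C\sqrt D$.

**Theorem 4** ([23] and [4]). (a) A list of $s$ polynomials of degree at most two in $n$ variables has at most $\binom{2s+n}{n}$ zero patterns.

(b) Consider a set family of VC dimension at most $\nu$ on a finite probability space. With probability at least $1-e^{-\nu}$, a sample of $s\ge\nu$ independent points meets every member of measure at least $C(\nu/s)\log(es/\nu)$.

**Theorem 5** (Schramm and Wein [26], binary model). Let $x$ and $\pi\in[\pi_-,\pi_+]^E$ be jointly distributed, with $x$ bounded and $0<\pi_-\le\pi_+<1$. Given $(x,\pi)$, let the $Y_e$ be independent Bernoulli$(\pi_e)$. Every polynomial $f$ of degree at most $K$ satisfies
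$$(\mathbb E\,xf(Y))^2\le\mathbb E f(Y)^2\sum_{S\subseteq E,\ |S|\le K}\frac{\kappa\big(x,(\pi_e)_{e\in S}\big)^2}{(\pi_-(1-\pi_+))^{|S|}},$$
where $\kappa$ denotes the joint cumulant.

## 3 Results

### 3.1 General results

For typical patterns, Section 5 records that the true error is at most $\sqrt{rd/m}$ up to a logarithm, and that error $Cr\sqrt{d/m}$ can be certified efficiently. Section 6 gives a deterministic expansion condition on a pattern that prevents low-degree certification.

### 3.2 Case study: when the pattern is sparse

**Main theorem** (Theorems 11 and 14, informal). Let $r\ge4$ and $r^2m\le d^{6/5-\alpha}$, and put
$$\varepsilon_*=\tfrac1{50}\min\{1,\,r\sqrt{d/m}\}.$$

1. There is a random pattern in which any $cd^{5\alpha}$ entries are independent Bernoulli$(p)$, and yet $\operatorname{err}_r(\Omega)\ge\varepsilon_*$ with high probability.
2. For $\Omega\sim p$, with high probability sum-of-squares needs degree $cd^{5\alpha}$ to prove $\operatorname{err}_r(\Omega)<\varepsilon_*$.
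3. For fixed $r$ and $m/d$, the degree needed is linear in $d$. In that regime, no polynomial-time algorithm certifies error $\varepsilon_*$ under the random CSP hypothesis.

The idea is as follows. Give the columns labels in $\mathbb F_2^k$, and let each row choose an affine hyperplane. There is a matrix of rank only $2\cdot2^{k/2}$ that vanishes exactly where a label lies on the row's hyperplane. On the other hand, as many as $2^{k-1}$ labels can be three-wise independent and still always share a hyperplane. So a row can have about $r^2$ observed zeros without imposing a constraint on any three columns.

### 3.3 Case study: when $r$ is large

**Theorem** (Theorems 15 and 17, informal). Let $8\log d\le r\le\sqrt d$. An efficient certificate of $(O(1),c/\sqrt{\log d})$-stability gives an efficient estimator with correlation $c/\log d$ in a latent-vector model with $O(m)$ entries. In that model, estimators of degree $K$ have correlation at most $CK^5\sqrt{m/(r^2d)}$.

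This is weaker than the main theorem. It concerns only stable certificates, and it implies hardness only if efficient algorithms do not greatly outperform low-degree polynomials in that model. See [31] for this heuristic and its limits. An unconditional sum-of-squares bound for all $r\le\sqrt d$ remains open.

## 4 Related Work

### 4.1 Deterministic and universal matrix completion

Spectral conditions on the pattern appear in [15, 3, 11], and in each case the required size is quadratic in the rank. Chatterjee [5] characterizes stable recovery from dense patterns in the limit of bounded rank. Chen, Xi and Yu [6] treat arbitrary patterns for additive and rank-one matrices. For random patterns, uniform bounds that are linear in the rank are known [27, 22, 12], but they come with no efficient test.

The lower bounds in [11] are information-theoretic. The hardness results of [14] concern finding a completion from worst-case data. We know of no earlier lower bound for certifying random patterns for $\mathcal M_r$.

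### 4.2 Certification and refutation

The nearest analogue is the quadratic cost of certifying the restricted isometry property [30, 7]. Lower bounds for refuting colorings [1, 19] are also related, since empty blocks in $\Omega$ support null matrices. Such blocks do not give our result. The spectral bound limits an empty block to area $O(d^2/D)$, so $r$ blocks force an error of only $O(\sqrt{r/D})$, which is the statistical rate.

Our construction combines known ingredients:

- The low-rank signing of the inner-product matrix appears in Lee, Wei and de Wolf [21].
- The local constraint is a vector-valued Hadamard predicate [24].
- Using literals as columns follows Feige [10].
- The pseudo-expectation follows Grigoriev [13], Schoenebeck [25] and Tulsiani [28]. See [18] for general predicates.

The new point is that these fit together with a quadratic gain in rank, while preserving the distribution of the pattern.

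Section 8 builds on the link between refutation and learning [29, 17]. The reduction in [17] uses $O(m^3)$ samples, which is too many here. We instead steer conditional acceptance probabilities, in the spirit of [8]. Our cumulant estimate uses the classical genus expansion for Gaussian matrices [9].

## 5 General Upper Bounds

Both bounds in this section are essentially known. We include them for comparison.

**Proposition 6** (compare [11]). For every $\Omega'\subseteq\Omega$,
$$\operatorname{err}_r(\Omega)\le r\|\mathbf 1_{\Omega'}-pJ\|/D.$$
In particular, $\operatorname{err}_r(\Omega)\le r\lambda/\sqrt m$, and Pattern Certification with $\varepsilon=Cr\sqrt{d/m}$ is solvable in polynomial time for large $d$.

*Proof.* Let $B=pJ-\mathbf 1_{\Omega'}$, and let $X\in\mathcal M_r$ vanish on $\Omega$. Since $X\circ X$ has rank at most $r^2$,
$$p\|X\|_F^2=\langle B,X\circ X\rangle\le r\|B\|\,\|X\circ X\|_F\le r\|B\|\,\|X\|_F.$$
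For the last assertion, apply Theorem 3. ∎

The same computation certifies (3) with $\tau=1$ and $\varepsilon^2=r\lambda/\sqrt m$. Also, the inequalities
$$\langle B,X\circ X\rangle\le\frac{\|B\|}2\Big(\frac1r\sum_i\|u_i\|^4+r\sum_j\|v_j\|^4\Big)\le rd\|B\|$$
have sum-of-squares proofs of degree four. So, for fixed $\varepsilon$, degree four refutes (1) with high probability once $m\ge C_\varepsilon r^2d$.

**Proposition 7** (compare [27]). If $m\ge rd$ and $\Omega\sim p$, then with probability $1-o(1)$,
$$\operatorname{err}_r(\Omega)^2\le C\,\frac{rd}m\log\frac{em}{rd}.$$

*Proof.* We may assume $m\ge20rd$. The entries of a matrix of rank at most $r$ are quadratic polynomials in $n=2rd$ variables. Since $\binom{11n}{n}<2^{5n}$, the supports of such matrices have VC dimension at most $10rd$, by Theorem 4(a).

Couple $\Omega$ so that it contains a Poisson$(m)$ number of independent uniform entries. By Theorem 4(b), it meets every support of density at least $C(rd/m)\log(em/rd)$, with probability $1-o(1)$. For $X\in\mathcal M_r$, the quantity $\|X\|_F^2/d^2$ is at most the density of the support. ∎

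## 6 General Lower Bounds

Fix an even $k\ge2$ and put $q=2^k$, where $2\sqrt q\le r$. Fix an integer $N$ with $1\le N\le d/q$. Let $\mathbb V=\mathbb F_2^k$ and $H=\{h\in\mathbb V:h_k=1\}$. Then $|H|=q/2$, and any three or fewer distinct elements of $H$ are linearly independent.

### 6.1 From a pattern to a linear system

Index the first $Nq$ columns by pairs $(b,a)\in[N]\times\mathbb V$. The columns with a given $b$ form *group* $b$.

Call a row *active* if it has at most one entry of $\Omega$ in each group, and at most $q/2$ in all groups together. Form a bipartite graph, with edge set $E$, that joins each active row to the groups in which it has an entry. For $e=(i,b)\in E$, that entry lies in a column $(b,s_e)$. We call $s_e\in\mathbb V$ its *shift*.

The *skeleton* of $\Omega$ is everything except the shifts. It consists of the set of active rows, the edge set $E$, and all entries in inactive rows or ungrouped columns. The patterns with a given skeleton correspond bijectively to vectors $s\in\mathbb V^E$. They all have the same size, so under $\Omega\sim p$ the vector $s$ is uniform given the skeleton.

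Using only the skeleton, choose $h_e\in H$ so that edges at the same row receive distinct values. An *assignment* $\theta$ consists of a vector $z_b\in\mathbb V$ for each group and a matrix $A_i\in\mathbb F_2^{k\times k}$ for each active row. We call these the *blocks* of $\theta$. Define a linear map $\mathcal L$, and consider the equations
$$(\mathcal L\theta)_e:=z_b+A_ih_e=s_e,\qquad e=(i,b)\in E.\tag{4}$$

**Lemma 8.** There are vectors $u_i(\theta),v_j(\theta)\in\mathbb R^r$ with the following properties, where $X_{ij}=\langle u_i,v_j\rangle$.

1. Each vector depends on at most one block. Its norm does not depend on $\theta$, and $\|u_i\|^2\le r$, $\|v_j\|^2\le1$.
2. $X$ has entries in $\{0,\pm1\}$ and vanishes on inactive rows and ungrouped columns. Each active row has exactly $Nq/2$ nonzero entries.
3. If equation $e$ of (4) holds, then $X$ vanishes at the entry of $\Omega$ corresponding to $e$.

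*Proof.* For an active row $i$, the set $A_iH$ is an affine subspace of dimension at most $k-1$. So we can choose $w\ne0$ and $c\in\mathbb F_2$, depending only on $A_i$, with $\langle w,x\rangle=c$ for all $x\in A_iH$.

Give column $j=(b,a)$ the label $x=z_b+a$. Split elements of $\mathbb V$ into halves, $x=(x',x'')$. With $y$ ranging over $\mathbb F_2^{k/2}$, set
$$u_i=\tfrac1{\sqrt2}\Big(\big((-1)^{\langle w',y\rangle}\big)_y,\ \big(-(-1)^{c+\langle w'',y\rangle}\big)_y\Big),\qquad v_j=\tfrac1{\sqrt2}(\mathbf e_{x'},\mathbf e_{x''}),$$
where $\mathbf e_y$ is a standard basis vector. These vectors have $2\sqrt q\le r$ coordinates, and we pad them with zeros. All other rows and columns get the zero vector. Then
$$X_{ij}=\tfrac12\Big((-1)^{\langle w',x'\rangle}-(-1)^{c+\langle w'',x''\rangle}\Big).$$
This is zero if $\langle w,x\rangle=c$, and is $\pm1$ otherwise. The labels in each group run over all of $\mathbb V$, so exactly half of them give zero. Finally, if equation $e$ holds, column $(b,s_e)$ has label $A_ih_e\in A_iH$. ∎

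### 6.2 Expanding skeletons

Call a skeleton *$L$-good* if it has at least $d/2$ active rows, and every set of $f$ edges with $1\le f\le L$ touches more than $4f/5$ vertices.

For $\xi\in\mathbb V^E$, let $|\xi|$ count the edges with $\xi_e\neq0$. The vector $\mathcal L^T\xi$ has block $\sum_{e\ni b}\xi_e$ at group $b$, and block $\sum_{e\ni i}\xi_eh_e^T$ at row $i$. For a vector $\eta$ of this shape, let $|\eta|$ count its nonzero blocks.

**Lemma 9.** If the skeleton is $L$-good and $0<|\xi|\le L$, then $|\mathcal L^T\xi|>|\xi|/20$.

*Proof.* Consider the $f=|\xi|$ edges in the support of $\xi$. A group meeting exactly one of them has a nonzero block. So does a row meeting one, two or three of them, by linear independence of the $h_e$. At most $f/2$ groups and $f/4$ rows meet more than this. More than $4f/5-3f/4=f/20$ touched vertices remain. ∎

**Theorem 10** (General lower bound). Let $K\ge1$. Fix a $200K$-good skeleton, and let $\varepsilon^2\le Nq/(4d)$.

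(a) There is a distribution on patterns with this skeleton, all satisfying $\operatorname{err}_r(\Omega)\ge\varepsilon$, under which any $K$ shifts are independent and uniform.

(b) For every pattern with this skeleton, (1) has no sum-of-squares refutation of degree $K$.

*Proof.* (a) Choose $\theta$ uniformly and put $s=\mathcal L\theta$. By Lemma 8, $X(\theta)\in\mathcal M_r$ vanishes on the resulting pattern, and $\|X\|_F^2\ge dNq/4$. If $0<|\xi|\le K$, then $\mathcal L^T\xi\ne0$ by Lemma 9, so $\mathbb E(-1)^{\langle\xi,s\rangle}=0$. Hence any $K$ shifts are jointly uniform.

(b) Let $\chi_\eta(\theta)=(-1)^{\langle\eta,\theta\rangle}$, and let $\mathcal F$ be the span of the $\chi_\eta$ with $|\eta|\le K$. Call $\xi$ *short* if $|\xi|\le100K$. Lemma 9 has two consequences:

- $\mathcal L^T$ is injective on short vectors.
- (Closure.) If $\xi$ and $\xi'$ are short and $|\mathcal L^T(\xi+\xi')|\le5K$, then $\xi+\xi'$ is short.

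Define a linear functional on functions of $\theta$ by
$$\tilde{\mathbb E}\chi_\eta=\begin{cases}(-1)^{\langle\xi,s\rangle}&\text{if }\eta=\mathcal L^T\xi\text{ with }\xi\text{ short},\\0&\text{otherwise.}\end{cases}$$
Then $\tilde{\mathbb E}1=1$.

*Positivity.* For $|\eta|,|\eta'|\le K$, write $\eta\sim\eta'$ if $\tilde{\mathbb E}\chi_{\eta+\eta'}\ne0$. By closure this is an equivalence relation, and within a class
$$\tilde{\mathbb E}\chi_{\eta+\eta''}=\tilde{\mathbb E}\chi_{\eta+\eta'}\cdot\tilde{\mathbb E}\chi_{\eta'+\eta''}.$$
Choose a representative $\eta_0$ of each class. For $f=\sum_\eta\hat f(\eta)\chi_\eta\in\mathcal F$,
$$\tilde{\mathbb E}f^2=\sum_{\eta_0}\Big(\sum_{\eta\sim\eta_0}\hat f(\eta)\,\tilde{\mathbb E}\chi_{\eta+\eta_0}\Big)^2\ge0.\tag{5}$$

*Equations.* The indicator that equation $e$ holds is
$$I_e=q^{-1}\sum_\zeta(-1)^{\langle\zeta,s\rangle}\chi_{\mathcal L^T\zeta},$$
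where $\zeta$ ranges over the vectors supported on $e$. If $|\eta|\le K$, then $|\eta+\mathcal L^T\zeta|\le K+2\le5K$. By closure, either both of $\eta$ and $\eta+\mathcal L^T\zeta$ are images of short vectors or neither is. Thus $\tilde{\mathbb E}\chi_{\eta+\mathcal L^T\zeta}=(-1)^{\langle\zeta,s\rangle}\tilde{\mathbb E}\chi_\eta$, and
$$\tilde{\mathbb E}[I_ef]=\tilde{\mathbb E}f\qquad\text{for }f\in\mathcal F.\tag{6}$$

*Conclusion.* Suppose (2) holds. Substitute the vectors of Lemma 8 and apply $\tilde{\mathbb E}$. Polynomials of degree at most $K$ become elements of $\mathcal F$.

For $(i,j)\in\Omega$, either $X_{ij}$ is identically zero, or $I_eX_{ij}$ is identically zero for the corresponding edge $e$. By (6), $\tilde{\mathbb E}[X_{ij}f_{ij}]=0$.

Each $g_\ell$ becomes a nonnegative constant times a product $g$ of some number $n$ of factors $1-X_{ij}^2$. The function $g$ takes values in $\{0,1\}$ and depends on at most $2n$ blocks. Since $4n+2\deg f_\ell\le K$, we have $gf_\ell\in\mathcal F$. Since $gf_\ell^2=(gf_\ell)^2$, this term is nonnegative under $\tilde{\mathbb E}$ by (5). We obtain $-1\ge0$, a contradiction. ∎

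## 7 Case study: when the pattern is sparse

### 7.1 Unconditional lower bounds

**Theorem 11.** Let $r\ge4$ and $D=m/d\ge1$. Put
$$K=\Big\lfloor\frac d{(20r^2D)^5}\Big\rfloor,\qquad\varepsilon_*=\frac1{50}\min\Big\{1,\frac r{\sqrt D}\Big\},$$
and suppose $K\ge1$.

(a) There is a random pattern in which any $K$ entries are independent Bernoulli$(p)$, and for which $\operatorname{err}_r(\Omega)\ge\varepsilon_*$ with probability at least $1-1/K$.

(b) Let $f$ be a polynomial of degree at most $K$ in the entries of $\mathbf 1_\Omega$, with $f\ge1$ whenever $\operatorname{err}_r(\Omega)\ge\varepsilon_*$. Then $\mathbb E_{\Omega\sim p}f^2\ge1-1/K$.

(c) With probability at least $1-1/K$ over $\Omega\sim p$, system (1) with $\varepsilon=\varepsilon_*$ has no sum-of-squares refutation of degree $K$.

Part (b) rules out low-degree refutation in the sense of strong separation [19], which requires $\mathbb Ef^2=o(1)$.

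*Proof.* Let $q$ be the largest power of four with $2\sqrt q\le r$, so that $r^2/16<q\le r^2/4$. Set
$$N=\lfloor\min\{d/q,\ d/(16D)\}\rfloor,\qquad L=200K.$$
The definition of $K$ gives $d\ge L(26qD)^5$. In particular $N\ge1$, and so
$$Nq\ge\frac d{512}\min\{1,r^2/D\},\qquad 0.49\cdot\frac{Nq}{2d}\ge\varepsilon_*^2.\tag{7}$$
We claim that the skeleton of $\Omega\sim p$ is $L$-good with probability at least $1-1/K$.

*Active rows.* A row has $Nqp\le q/16$ grouped entries on average, so it has more than $q/2$ with probability at most $1/8$. It has two entries in one group with probability at most $Nq^2p^2/2\le q^2D/(32d)\le1/8$. The rows are independent. By Hoeffding's inequality, fewer than $d/2$ are active with probability at most $e^{-d/8}$.

*Expansion.* The graph $E$ is contained in a random bipartite graph on at most $2d$ vertices, whose edges are independent with probability at most $qD/d$. Any $f\le4$ edges touch at least $f$ vertices. For $5\le f\le L$, put $n=\lfloor4f/5\rfloor$. The probability that some $n$ vertices span $f$ edges is at most
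$$\binom{2d}n\binom{n^2}f\Big(\frac{qD}d\Big)^f\le\Big[\Big(\frac{7d}f\Big)^{4/5}\frac{efqD}d\Big]^f\le\Big[13qD\Big(\frac fd\Big)^{1/5}\Big]^f\le2^{-f}\frac fL.$$
These bounds sum to at most $2/L$. Since $2/L+e^{-d/8}\le1/K$, the claim follows.

Part (c) now follows from (7) and Theorem 10(b).

For (a), draw the skeleton as for $\Omega\sim p$. If it is good, draw the shifts from Theorem 10(a), and otherwise draw them uniformly. Given the skeleton, each entry of the pattern depends on at most one shift. Thus any $K$ entries have the same conditional law as under $\Omega\sim p$.

For (b), let $\mathcal G$ be the event that the skeleton is good. The equality of conditional laws gives $\mathbb E_{\Omega\sim p}[f\mathbf 1_{\mathcal G}]\ge\mathbb P(\mathcal G)$. By Cauchy–Schwarz, $\mathbb Ef^2\ge\mathbb P(\mathcal G)$. ∎

**Corollary 12** (The factor $r\lambda$ is necessary). Suppose also that $D\ge\max\{r^2,\log d\}$, that $K\ge4\log d$, and that $d$ is large. Then some pattern has $\lambda\le C\sqrt d$ and
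$$\operatorname{err}_r(\Omega)\ge\tfrac1{50}r\sqrt{d/m}\ge c\,r\lambda/\sqrt m.$$

*Proof.* Put $B=\mathbf 1_\Omega-pJ$ and $n=\lceil\log d\rceil$. Under $\Omega\sim p$, with high probability nothing is emptied in Theorem 3, so the median of $\|B\|$ is $O(\sqrt D)$. Talagrand's inequality for convex Lipschitz functions gives $\mathbb E\|B\|^{2n}\le(C\sqrt D)^{2n}$. Hence $\mathbb E\operatorname{tr}(BB^T)^n\le d(C\sqrt D)^{2n}$.

This trace has degree $2n\le K$, so it has the same mean under the law of Theorem 11(a). By Markov's inequality, $\|B\|=O(\sqrt D)$ with probability at least $1/2$ under that law. This event intersects the event $\operatorname{err}_r(\Omega)\ge\varepsilon_*$. ∎

**Remark 13** (Approximately low-rank matrices). Apply the construction with rank $r'=\max\{r,\lceil\sqrt D\rceil\}$, and multiply the null matrix by $\sqrt{r/r'}$. The result has max-norm at most $\sqrt r$ and normalized Frobenius norm at least $c\min\{1,(r^2d/m)^{1/4}\}$. So the noiseless term in the max-norm bound of [11] is also optimal in the sense of Theorem 11(a) and (b), up to its logarithm, with $K$ computed from $r'$.

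### 7.2 Arbitrary polynomial-time certificates

Gaussian elimination solves (4), so it matters that the construction tolerates errors.

A *random instance* of a predicate $\mathcal P\subseteq\mathbb V^n$ on variables $z_1,\dots,z_N\in\mathbb V$ consists of independent constraints $(z_{b_1}+s_1,\dots,z_{b_n}+s_n)\in\mathcal P$. The indices $b_\ell$ are uniformly random and distinct, and the shifts $s_\ell$ are independent and uniform. We use the following finite-alphabet form of the hypothesis of Barak, Kindler and Steurer [2], which extends Feige's [10].

**Random CSP hypothesis.** Fix a predicate that supports a distribution with pairwise independent uniform coordinates. No polynomial-time algorithm accepts a random instance with $O(N)$ constraints with probability at least $1/3$, while never accepting an instance in which 99% of the constraints can be satisfied.

**Theorem 14.** Fix $r\ge4$ and $D\ge1$. Under this hypothesis, Pattern Certification with $\varepsilon=\varepsilon_*$ has no polynomial-time algorithm.

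*Proof.* Take $q$ and $N$ as above, and let $\mathcal P=\{(Ah)_{h\in H}:A\in\mathbb F_2^{k\times k}\}$. A uniform $A$ gives pairwise independent uniform coordinates.

Given an instance with $d=O(N)$ constraints, draw $\Omega\sim p$, and reject if fewer than $d/2$ rows are active. If an active row $i$ has $n_i$ grouped entries, replace them by the first $n_i$ pairs $(b_\ell,s_\ell)$ of constraint $i$. Run the certifier on the result.

For a random instance, the replacement preserves the law of $\Omega$. So we accept with probability at least $1/2-e^{-d/8}$.

Now suppose $z$ satisfies 99% of the constraints. Let $h_e$ be the position of edge $e$ in its constraint. At least $0.49d$ active rows have an $A_i$ solving all their equations in (4). Take the matrix of Lemma 8 and set the other rows to zero. By (7) it shows that $\operatorname{err}_r(\Omega)\ge\varepsilon_*$, so we reject. ∎

## 8 Case study: when $r$ is large

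Fix $\tau\ge1$, and let $\operatorname{sinc}x=\sin(x)/x$. For a standard normal $Z$, we have $t\,\mathbb E\operatorname{sinc}^2(tZ)\to\sqrt{\pi/2}$ as $t\to\infty$. Fix $t\ge48\tau$ for which this quantity exceeds $1$, and set
$$\varphi(x)=1/t+4t\operatorname{sinc}^2(tx).$$
Then $1/t\le\varphi\le5t$ and $x^2\varphi(x)\le(x^2+4)/t$.

In this section $d$ is large, $8\log d\le r\le\sqrt d$, and $p\le1/(10t)$. Constants may depend on $t$.

Draw independent $u_i,v_j\sim\mathcal N(0,I_r)$, and put $G_{ij}=\langle u_i,v_j\rangle/\sqrt r$. Given $G$, include each $(i,j)$ in a pattern $\Gamma$ independently with probability $p\varphi(G_{ij})$. The task is to estimate $\Phi_{ij}=\varphi(G_{ij})-\mathbb E\varphi(G_{ij})$ from $\Gamma$. We measure a matrix-valued estimator $F$ by
$$\operatorname{Corr}(F)=\frac{\mathbb E\langle F,\Phi\rangle}{d\,(\mathbb E\|F\|_F^2)^{1/2}}.$$
By the central limit theorem, $\mathbb E\varphi(G_{ij})\ge4$.

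### 8.1 From certificates to estimators

**Theorem 15.** Suppose a polynomial-time algorithm $\mathcal C$ accepts $\Omega\sim p$ with probability at least $1/2$, and accepts only $(\tau,1/(8\sqrt{\log d}))$-stable patterns. Then some randomized polynomial-time estimator has $\operatorname{Corr}(F)\ge c/\log d$.

**Lemma 16.** Let $\Gamma$ have independent entries with unknown probabilities $\pi_e$. Given $\Gamma$ and $\mathcal C$, one can compute sets $\Omega$ and $T$ in polynomial time such that, with probability at least $1-2/d$, the pattern $\Omega$ has positive acceptance probability and
$$|\Omega\setminus\Gamma|\le\sum_{e\in T}(2p-\pi_e/2)+C\log^2d.$$

*Proof.* We choose the bits $y_e$ of $\Omega$ in a fixed order. Let the *value* of a partial choice be the acceptance probability when the remaining bits are independent Bernoulli$(p)$. Choosing $y_e$ changes the value by $(y_e-p)\Delta_e$, where $\Delta_e$ is the value after $y_e=1$ minus the value after $y_e=0$.

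Put $\gamma=1/(5d^2)$. By sampling, compute estimates $\hat\Delta_e\in[-1,1]$ that are all within $\gamma$ of $\Delta_e$, with probability at least $1-1/d$. Proceed as follows.

- If $\hat\Delta_e\le\gamma$, set $y_e=0$.
- Otherwise append $e$ to list $j$, where $2^j\gamma<\hat\Delta_e\le2^{j+1}\gamma$. Set $y_e=1$ if $e\in\Gamma$, or if the fraction of ones in that list would otherwise fall below $2p$. If neither holds, set $y_e=0$.

There are $O(\log d)$ lists. In each the fraction of ones stays at least $2p$, so each has $\sum(y_e-p)\hat\Delta_e\ge0$. The final value is therefore at least $1/2-2\gamma d^2>0$.

In each list, let $P$ be the prefix ending at its last element of $\Omega\setminus\Gamma$, or the empty prefix if there is none. By the rule,
$$|P\cap\Gamma|+|P\cap(\Omega\setminus\Gamma)|\le2p|P|+1.$$
Write $\pi(P)=\sum_{e\in P}\pi_e$. Membership of $e$ in a list is decided before we read whether $e\in\Gamma$. So, for the current contents $P'$ of a list, $\exp(\pi(P')/2-|P'\cap\Gamma|)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/d$, every prefix of every list satisfies $|P'\cap\Gamma|\ge\pi(P')/2-C\log d$. Let $T$ be the union of the prefixes $P$, and sum over the lists. ∎

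*Proof of Theorem 15.* With probability $1-O(1/d)$,
$$\|G\|_\infty^2\le16\log d,\qquad\tfrac34\le\|G\|_F^2/d^2\le2,\qquad\|G_\Gamma\|_F^2\le12m/t.$$
The first bound follows from $\mathbb Ee^{sG_{ij}}\le e^{s^2}$ for $s^2\le r/2$. The second follows from Chebyshev's inequality, since entries sharing no row or column are independent. Given these, $\|G_\Gamma\|_F^2$ has conditional mean at most $6m/t$, and Chernoff's bound gives the third.

Apply Lemma 16 conditionally on $G$. The resulting $\Omega$ is stable. Applying (3) to $G/(4\sqrt{\log d})$ gives
$$\frac34\le\frac14+\frac{16\tau\log d}m\,|\Omega\setminus\Gamma|+\frac14.$$
Therefore
$$\frac m{64\tau\log d}\le\frac p2\sum_{e\in T}(4-\varphi(G_e))+C\log^2d\le-\frac p2\sum_{e\in T}\Phi_e+C\log^2d.$$
Take $F=-\mathbf 1_T$. Then $\|F\|_F\le d$, and $\langle F,\Phi\rangle\ge cd^2/\log d$ with probability $1-O(1/d)$. Since $|\Phi_e|\le5t$, the exceptional event contributes only $O(d)$ to the expectation. ∎

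### 8.2 Lower bound for estimators

**Theorem 17.** If the entries of $F$ are polynomials of degree at most $K$ in $\mathbf 1_\Gamma$, then
$$\operatorname{Corr}(F)^2\le CK^{10}\,\frac m{r^2d}.$$

We view matrix positions as edges between rows and columns.

**Lemma 18.** Let $e_1,\dots,e_\ell$ be distinct edges, where $\ell\ge1$, and let $e_0$ be any edge. Suppose that together they span $j+2$ vertices. Then
$$|\kappa(\varphi(G_{e_0}),\dots,\varphi(G_{e_\ell}))|\le(C\ell)^{4\ell}r^{-j}.$$
The cumulant is zero unless the edges form a connected graph.

*Proof.* The last assertion follows from independence. So assume the graph is connected, which gives $j\le\ell$. Put $n=\ell+1$.

We have $\operatorname{sinc}^2(tx)=\mathbb Ee^{\mathrm i\xi x}$, where $\xi$ is a sum of two independent uniform variables on $[-t,t]$. Take independent copies $\xi_0,\dots,\xi_\ell$. For $I\subseteq\{0,\dots,\ell\}$, put $S_I=\sum_{a\in I}\xi_a\mathbf 1_{\{e_a\}}$, so that $\|S_I\|_F^2\le8t^2|I|$. With $R=16t^2n$, define
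$$M_I(z)=\exp\sum_{h\ge1}\frac{(-1)^hz^{h-1}}{2h}\operatorname{tr}(S_IS_I^T)^h,\qquad|z|\le1/R.$$
This function is analytic and bounded by $e^{8t^2|I|}$. If $r\ge R$, Gaussian integration gives
$$\mathbb E_Ge^{\mathrm i\langle S_I,G\rangle}=\det(\mathrm{Id}+S_IS_I^T/r)^{-r/2}=M_I(1/r).$$
By the moment–cumulant formula, our cumulant is then $(4t)^n\Psi(1/r)$, where
$$\Psi(z)=\mathbb E_\xi\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}M_I(z)$$
and $\Pi$ ranges over the partitions of $\{0,\dots,\ell\}$. On the disc, $|\Psi|\le n^ne^{8t^2n}$.

We claim that $\Psi$ vanishes to order at least $j$ at zero. Expand the traces as sums over closed walks whose steps carry labels $0,\dots,\ell$, and expand the exponentials. A tuple of walks of lengths $2h_1,2h_2,\dots$ carries the power $z^{\sum(h_i-1)}$. It appears in the term $\Pi$ exactly when each walk uses labels from a single part.

By Möbius inversion on partitions, the tuple survives the sum over $\Pi$ only if it uses every label and its walks are connected through shared labels. Since the $\xi_a$ are symmetric, it survives $\mathbb E_\xi$ only if each label is used an even number of times.

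For a surviving tuple, take a $2h_i$-gon for each walk. Glue sides with equal labels in pairs, matching row ends to row ends. The result is a union of closed surfaces. Each connected surface has Euler characteristic at most two, so it has at most $2+\sum(h_i-1)$ vertices, the sum being over its faces. Its walks visit at most that many vertices of the graph. The surfaces can be ordered so that each after the first shares a label, and hence two graph vertices, with an earlier one. Summing gives $j\le\sum_i(h_i-1)$, which proves the claim.

By the Schwarz lemma, the cumulant has absolute value at most $(4t)^nn^ne^{8t^2n}(R/r)^j$. If $r<R$, this bound follows directly from the moment–cumulant formula. Since $j\le\ell$ and $n\le2\ell$, the lemma follows. ∎

*Proof of Theorem 17.* By symmetry and Cauchy–Schwarz, it suffices to bound the sum in Theorem 5 for $x=\Phi_{11}$. Here $\pi_e=p\varphi(G_e)\in[p/t,1/2]$. The empty set contributes zero.

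At most $(2d)^j(3K)^{2\ell}$ sets of $\ell\le K$ edges add $j\le\ell$ vertices to the edge $(1,1)$. By Lemma 18 and $r^2\le d$, the sum is at most
$$\sum_{\ell=1}^K\sum_{j=0}^\ell(2d)^j(3K)^{2\ell}(2tp)^\ell(CK)^{8\ell}r^{-2j}\le\sum_{\ell\ge1}\Big(\frac{C'K^{10}pd}{r^2}\Big)^\ell.$$
If the ratio is at most $1/2$, this proves the theorem, since $pd=m/d$. Otherwise use the trivial bound $|\operatorname{Corr}(F)|\le5t$. ∎
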